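# Multi-Mode Systems with Clocks and Updates: Schedulability in Safety Sets of Unknown Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Constant-rate multi-mode systems and weak singular hybrid automata can be analysed with any number of continuous variables. Krishna, Mathur, and Trivedi showed that adding a clock, or additive updates, makes reachability within a given safety set undecidable. We study schedulability when the size of the safety set is left to the designer. Our model has any number of clocks, with non-strict constraints, and any number of further variables, which have mode-dependent rates and additive updates but are never tested or reset. Each such variable must either stay bounded or is a *reserve*, which need only stay bounded from below and which updates cannot increase. We prove that the existence of a non-Zeno run meeting these requirements is PSPACE-complete with at most one reserve, and undecidable with two. It follows that the unknown initial credit problem for timed automata with several energy variables is undecidable, with no adversary. We also show that, even without reserves, the least sufficient size of the safety set cannot be approximated within any constant factor.

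## 1 Introduction

A constant-rate multi-mode system (CMS) [2] switches freely among finitely many modes, each of which moves the state along a fixed vector. A linear program decides whether the state can be kept inside a bounded open convex safety set forever. Weak singular hybrid automata [14] arrange such systems along an acyclic graph and remain decidable. Both results depend on switching arbitrarily fast and at no cost. Real plants have minimum running times, deadlines and start-up losses, and modelling these takes clocks and discrete updates. By [14], either addition makes reachability undecidable with three variables.

These undecidability proofs use the exact position of the boundary of the safety set. A designer often has an earlier question: can the plant be run with *some* finite storage capacity? Equivalently, for a given safety set, does a sufficiently fast implementation work? We call this *schedulability at some scale*. We show that it is decidable when both extensions are present together, with any number of variables and of clocks, provided that clock constraints are non-strict.

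Schedules can be more complicated than in the classical decidable models.

**Example 1.** Take clocks $s,t$, the invariant $s\le1\wedge t\le1$, and two variables. After a delay $\lambda\in[0,1]$ the system resets $t$ and enters a mode $Z$. When $s=1$ it resets $s$ and enters $P$ or $Q$. When $t=1$ it resets $t$ and returns to $Z$. The rates are $(1,2)$ in $P$, $(1,0)$ in $Q$, and zero elsewhere. Entering $P$ adds $(-1,-1)$ and entering $Q$ adds $(0,-1)$.

Every visit to $P$ or $Q$ lasts $\lambda$. If $n_P$ of the first $n$ visits go to $P$, the variables then equal
$$(n\lambda-n_P,\ \ 2\lambda n_P-n).$$
They stay bounded exactly when $\lambda=1/\sqrt2$ and $n_P=n\lambda+O(1)$. So bounded schedules exist, but none has rational delays and none is ultimately periodic.

Some quantities, such as cash or fuel, need only a lower bound. We call them *reserves*, and we assume that updates do not increase them. The number of reserves determines decidability: one can be handled, while two cannot. The second fact has no analogue in finite weighted graphs, where the existence of a sufficient initial credit is decidable in every dimension, even against an adversary [17].

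| Problem | Restriction | Status |
|---|---|---|
| Reachability in a given safety set | 3 variables, with a clock or updates | Undecidable [14] |
| Schedulability at some scale | CMS, no reserves | PTIME [2] |
| Existence of an initial credit | clocks, 1 variable | PSPACE [6] |
| Schedulability at some scale | at most 1 reserve | **PSPACE-complete** (Theorem 2) |
| Schedulability at some scale | 2 reserves | **Undecidable** (Theorem 3) |
| Existence of an initial credit | clocks, several variables | **Undecidable** (Corollary 2) |
| Least scale, within a constant factor | 2 variables, no reserves | **Not computable** (Theorem 4) |

*Table 1. Summary. New results are in boldface and concern non-strict clock constraints.*

**Related work.** Our model is also known as a multi-priced or multi-weighted timed automaton. Energy constraints on timed automata were introduced in [5], and optimal long-run ratios of one cost to one reward were computed in [4]. For one energy variable and a fixed lower bound, Bacci et al. [3] decide whether an adequate upper bound exists in flat automata that reset all clocks at the end of each segment.

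Bouyer, Larsen, and Markey [6] decide the existence of an initial credit for one variable. As we recall it, the abstract of their journal version also announces a PSPACE bound for initial credits with several weights. We have not been able to check the scope of that statement. By Corollary 2, it cannot cover infinite runs of unbounded duration.

The closest technique is that of Fränzle, Shirmohammadi, Swaminathan, and Worrell [9]. They represent the cost of a finite run as a convex combination of the costs of integer-time runs with the same transitions. Our graph $G_k$ is a variant of their simplex automaton. Their finite-horizon problem is undecidable in general. The new step on our decidable side is that, for a bounded infinite run, one choice of coefficients and one connected circulation suffice.

We also use the digitization of Henzinger, Manna, and Pnueli [11], the clock wrapping of [10, 9], and the description of zero-weight cycles by connected circulations [13]. Quantities conserved along cycles of a timed automaton go back to Puri [16]. Theorem 4 is in the spirit of the robust undecidability results of Henzinger and Raskin [12].

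Section 2 defines the model. Section 3 proves the decidability results and Section 4 the undecidability results. The appendix recalls the counter machines that we use.

## 2 Preliminaries

### 2.1 Clocked Multi-Mode Systems

A *clock constraint* is a conjunction of conditions $c\le n$ and $c\ge n$, where $c$ is a clock and $n\in\mathbb N$. Numbers are written in binary, and vectors are compared componentwise.

**Definition 1 (Clocked CMS).** A *clocked CMS* is a tuple $\mathcal H=(M,m_0,C,X,\Delta,I,F)$ where:

- $M$ is a finite set of modes, and $m_0\in M$ is initial;
- $C$ is a finite set of clocks;
- $X$ is a finite set of variables, partitioned into *bounded variables* $B$ and *reserves* $E$;
- $\Delta$ is a finite set of transitions $(m,G,R,u,m')$, each with a clock constraint $G$, a reset set $R\subseteq C$, and an update $u\in\mathbb Z^X$ that is non-positive on $E$;
- $I(m)$ is a clock constraint, the invariant of the mode $m$;
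- $F(m)\in\mathbb Z^X$ is the rate vector of $m$.

A run starts in $m_0$ with all clocks and variables zero, and we assume that this satisfies $I(m_0)$. It is a sequence of delays and transitions during which the invariant of the current mode always holds. A delay $t\ge0$ in mode $m$ adds $t$ to every clock and $tF(m)$ to the variables. A transition requires $G$, resets the clocks in $R$, adds $u$ to the variables, and changes the mode to $m'$.

A *schedule* is an infinite run whose delays have infinite sum. It may remain in one mode forever. We write $x(t)$ for the vector of variables after all transitions taken up to and including time $t$.

### 2.2 Schedulability at Some Scale

A run is *$U$-safe* if, throughout the run, all bounded variables lie in $[-U,U]$ and all reserves lie in $[-U,\infty)$. The system is *schedulable at some scale* if it has a $U$-safe schedule for some $U$.

Multiplying all clock constants and updates by $\eta>0$ multiplies all delays and valuations by $\eta$. So suppose that there are no reserves, and let $S$ be any bounded neighbourhood of the origin. Then $\mathcal H$ is schedulable at some scale if and only if the rescaled system can be scheduled inside $S$ for all sufficiently small $\eta$.

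A *circulation* on a finite directed multigraph is a non-negative weighting of its edges with equal inflow and outflow at every vertex. Every circulation is a non-negative combination of simple cycles. In particular, if its support is connected as an undirected graph, then it is strongly connected.

## 3 Systems with at Most One Reserve

### 3.1 Mixtures of Integer Runs

Fix $\mathcal H$, and let $\kappa$ be a positive integer larger than all its clock constants. For $k\ge1$, the finite graph $G_k$ runs $k$ integer-valued copies of the clocks under a common mode.

Its vertices are the tuples $(m,c_1,\dots,c_k)$ in which each $c_j\in\{0,\dots,\kappa\}^C$ satisfies $I(m)$. The initial vertex is $(m_0,0,\dots,0)$. There are two kinds of edges, each present only if its target is a vertex.

- A *tick of copy $j$* adds $1$ to every entry of $c_j$, capping the entries at $\kappa$.
- A transition $(m,G,R,u,m')$ can be taken if every $c_j$ satisfies $G$. It resets $R$ in all copies and changes the mode to $m'$.

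Let $\lambda_1,\dots,\lambda_k$ be positive reals with sum $1$. The *weight* $w_\lambda$ of a tick of copy $j$ in mode $m$ is $\lambda_jF(m)$. The weight of a transition is its update. Weights extend linearly to walks and circulations.

**Lemma 1 (Mixing).** Take an infinite path from the initial vertex of $G_k$ with infinitely many ticks. Replacing each tick of copy $j$ by a delay $\lambda_j$ gives a schedule of $\mathcal H$. After every step, its variables equal the weight of the path so far.

*Proof.* Let $\hat c_j$ be the value that copy $j$ would have without capping. It satisfies the same constraints of $\mathcal H$ as $c_j$. By induction, the real clock valuation is $\sum_j\lambda_j\hat c_j$. Clock constraints are convex, so all guards hold, and all invariants hold at both ends of each delay and hence during it. Time diverges because every $\lambda_j$ is positive. The claim about the variables is the definition of $w_\lambda$. ∎

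Conversely, fix a schedule. Let $m(n)$ be its mode at the integer time $n$, and let $v_n\in[0,\kappa]^C$ be its clock valuation at that time, capped at $\kappa$. Both are taken after all transitions at time $n$. For $\theta\in(0,1)^k$ put
$$s_n(\theta)=\big(m(n),\lceil v_n-\theta_1\rceil,\dots,\lceil v_n-\theta_k\rceil\big),\tag{1}$$
where subtraction and rounding act on every entry. A *block* is a walk in $G_k$ with exactly one tick of each copy.

**Lemma 2 (Rounding).** For every $\theta$, the vertex $s_0(\theta)$ is reachable. For every $n$ there is a block $b_n(\theta)$ from $s_n(\theta)$ to $s_{n+1}(\theta)$ whose transitions are those of the schedule in $(n,n+1]$.

Moreover, let $I_1,\dots,I_k$ be open intervals that partition $(0,1)$ up to their endpoints, and let $\lambda_j=|I_j|$. If $\theta$ is uniform on $\prod_jI_j$, then
$$\mathbb E\,w_\lambda(b_n(\theta))=x(n+1)-x(n).\tag{2}$$

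*Proof.* Follow the transitions of the schedule. Let copy $j$ tick at the instants $n+1-\theta_j$, for $n\in\mathbb N$, before any transition at the same instant. At time $t$, a clock last reset at time $t'$ has the uncapped value $\lfloor t+\theta_j\rfloor-\lfloor t'+\theta_j\rfloor$ in copy $j$. This is $\lfloor t-t'\rfloor$ or $\lceil t-t'\rceil$, so it satisfies every non-strict integer bound that $t-t'$ satisfies. We therefore obtain a path in $G_k$. At $t=n$ the value is $\lceil(n-t')-\theta_j\rceil$, which gives (1) after capping.

The tick of copy $j$ in $b_n(\theta)$ has expected weight $\int_{I_j}F(m(n+1-\beta))\,d\beta$, where $m(t)$ is the mode at time $t$. These integrals add up to the continuous change of the variables during $[n,n+1]$. The updates are those of the schedule. ∎

### 3.2 Certificates

Let $\mathcal K$ be the cone of vectors in $\mathbb R^X$ that vanish on $B$ and are non-negative on $E$.

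**Definition 2 (Certificate).** A *certificate* consists of:

- an integer $k\le|C|+1$ and positive reals $\lambda_1,\dots,\lambda_k$ with sum $1$;
- a reachable closed walk $W_0$ in $G_k$ that contains a tick, of length at most the product of the numbers of vertices and edges of $G_k$;
- simple cycles $W_1,\dots,W_d$, with $d\le|X|$, each sharing a vertex with $W_0$;
- reals $\alpha_1,\dots,\alpha_d\ge0$ such that
$$w_\lambda(W_0)+\sum_{i=1}^d\alpha_i\,w_\lambda(W_i)\in\mathcal K.\tag{3}$$

If there is a reserve we call it $e$. If there is none, we read $e$ as the constant $0$.

**Theorem 1.** For a clocked CMS with at most one reserve, the following are equivalent.

(a) The system is schedulable at some scale.

(b) Some schedule keeps the variables in $B$ bounded and satisfies $\limsup_{t\to\infty}e(t)/t\ge0$.

(c) There is a certificate.

The equivalence also holds for real-valued rates.

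The difficulty is to obtain a circulation that is both balanced and *connected*. Cycles whose weights cancel do not give a bounded schedule if travelling between them has a cost that cannot be recovered. To obtain connectedness, we pass to a limit of the schedule in which everything that happens once happens with positive frequency.

We use three standard facts about a continuous map on a compact metric space [18]:

- Every sequence of empirical measures of longer and longer initial segments of an orbit has a weakly convergent subsequence, and its limit is invariant.
- Every invariant probability measure is an average of ergodic ones.
- For an ergodic measure, the time averages of an integrable function converge almost everywhere to its integral (Birkhoff).

Fix a schedule as in (b), and let $L$ bound the absolute values of the rates. Put $g_n=e(n+1)-e(n)$. Updates do not increase $e$, so $g_n\le L$. Hence the *samples* $y_n=(m(n),v_n,g_n)$ lie in the compact metrizable space
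$$Y=M\times[0,\kappa]^C\times[-\infty,L].$$

**Lemma 3.** There is a sequence $z_n=(\bar m_n,\bar v_n,\bar g_n)$ in $Y$ with the following properties.

1. All $\bar g_n$ are finite, and $\lim_N\frac1N\sum_{n<N}\bar g_n\ge0$.
2. For every $N\ge1$ there is a position $p_N$ such that, for $0\le i\le N$, the samples $y_{p_N+i}$ and $z_i$ have the same mode and differ by at most $1/N$ in every other coordinate.
3. For every $n$ and every neighbourhood $O$ of $(z_n,z_{n+1})$, the set $\{i:(z_i,z_{i+1})\in O\}$ has positive lower density.

*Proof.* Let $\Omega\subseteq Y^{\mathbb N}$ be the closure of the orbit of $(y_n)$ under the shift. Let $g(\omega)$ be the last coordinate of the first sample of $\omega$.

Since $e(\lfloor t\rfloor)\ge e(t)-L$, there is an increasing sequence of integers $N$ along which $e(N)/N$ has a non-negative limit. Along a subsequence, the empirical measures of the first $N$ shifts converge to an invariant measure $\mu$. For every $T>0$ the function $\max(g,-T)$ is continuous, bounded, and at least $g$. Its integral against $\mu$ is therefore non-negative. Monotone convergence gives $\int g\,d\mu\ge0$. Some ergodic component $\nu$ of $\mu$ then has $\int g\,d\nu\ge0$, and $g$ is $\nu$-integrable because $g\le L$.

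Choose $z$ in the support of $\nu$ so that Birkhoff's theorem holds at $z$ for $g$ and for the indicator of every set in a countable base of $\Omega$. This gives property 1. Property 2 follows from $z\in\Omega$. Every shift of $z$ is again in the support, so each of its neighbourhoods contains a basic open set of positive measure. This gives property 3. ∎

*Proof of Theorem 1.* Clearly (a) implies (b).

**(c) implies (a).** Reach $W_0$ and then proceed in rounds $r=1,2,\dots$. In round $r$, traverse $W_0$ once and insert $\lfloor r\alpha_i\rfloor-\lfloor(r-1)\alpha_i\rfloor$ traversals of each $W_i$ at a common vertex. After $r$ rounds, the total weight is within a constant of $r$ times the vector in (3). Rounds have bounded length and each contains a tick. By Lemma 1 we obtain a schedule that is $U$-safe for some $U$.

**(b) implies (c).** Take $z$ from Lemma 3.

*Step 1: the coefficients.* Let $P_n$ be the set of fractional parts of the entries of $\bar v_n$, and let
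$$P=(0,1)\cap\bigcap_nP_n.$$
These are the phases that are held by some clock at every sample. There are at most $|C|$ of them. Let $I_1,\dots,I_k$ be the components of $(0,1)\setminus P$, so that $k\le|C|+1$. Put $\lambda_j=|I_j|$ and $\Theta=\prod_jI_j$. Probabilities below refer to a uniform $\theta\in\Theta$.

*Step 2: a connected graph.* Define $\bar s_n(\theta)$ by formula (1), with $\bar m_n,\bar v_n$ in place of $m(n),v_n$. Call a number *generic* if it lies outside the countable set $\bigcup_nP_n$, and call $\theta$ generic if all its coordinates are. Let $D$ be the finite graph formed by the edges
$$\big(\bar s_n(\theta),\bar s_{n+1}(\theta)\big),\qquad n\in\mathbb N,\quad\theta\in\Theta\text{ generic}.$$
We claim that $D$ is connected as an undirected graph.

For a generic $\theta$, all the vertices $\bar s_n(\theta)$ lie in one component $\Gamma(\theta)$. Fix generic values for all coordinates except the $j$-th, and let $\beta\in I_j$. Since $\beta\notin P$, there is an $n$ with $\beta\notin P_n$. Then $\bar s_n(\theta)$ is constant while $\theta_j$ ranges over a small interval around $\beta$. So $\Gamma$ is constant on the generic points of that interval. Generic points are dense and $I_j$ is connected, so $\Gamma$ does not depend on $\theta_j$. Changing one coordinate at a time proves the claim.

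*Step 3: a balanced circulation.* The *type* of a block consists of its two endpoints, the mode in which each copy ticks, and its total update on $B$. The update of $b_n(\theta)$ on $B$ is an integer vector that differs by at most $L$ in each coordinate from $x(n+1)-x(n)$. It is therefore bounded, and only finitely many types occur among the blocks $b_n(\theta)$.

For each type $\tau$ that occurs, choose a block $W_\tau$ of that type with the largest total update on $e$. It exists because these updates are non-positive integers. The weight of $W_\tau$ equals that of any block of type $\tau$ on $B$, and is at least as large on $e$.

Put
$$f_N(\tau)=\frac1N\sum_{i<N}\Pr\big[\,b_{p_N+i}(\theta)\text{ has type }\tau\,\big],$$
and pass to a subsequence along which $f_N$ converges to some $f$. Regard a type as an edge between its endpoints. Consecutive blocks form a walk, so inflow and outflow under $f_N$ differ by at most $1/N$. Thus $f$ is a circulation.

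By (2), the vector $\sum_\tau f_N(\tau)w_\lambda(W_\tau)$ agrees on $B$ with $(x(p_N+N)-x(p_N))/N$, which tends to zero there. On $e$ it is at least
$$\frac1N\sum_{i<N}g_{p_N+i}\ \ge\ \frac1N\sum_{i<N}\bar g_i-\frac1N.$$
By property 1,
$$\sum_\tau f(\tau)\,w_\lambda(W_\tau)\in\mathcal K.\tag{4}$$

*Step 4: the support of $f$.* For reals $v,\bar v$, the set of $\beta\in(0,1)$ with $\lceil v-\beta\rceil\ne\lceil\bar v-\beta\rceil$ has measure at most $|v-\bar v|$. By property 2,
$$\Pr\big[s_{p_N+i}(\theta)\ne\bar s_i(\theta)\big]\le\sum_j\frac{|C|}{N\lambda_j}\qquad(0\le i\le N).$$
So the total mass that $f$ gives to the types with endpoints $(s,s')$ is the limit, along our subsequence, of
$$\frac1N\sum_{i<N}\Pr\big[(\bar s_i(\theta),\bar s_{i+1}(\theta))=(s,s')\big].\tag{5}$$

If $(s,s')$ is not an edge of $D$, then (5) is zero. Suppose that it is an edge, witnessed by $n$ and a generic $\theta^*$. None of the numbers rounded in $\bar s_n(\theta^*)$ and $\bar s_{n+1}(\theta^*)$ is an integer. Hence there are neighbourhoods $O$ of $(z_n,z_{n+1})$ and $\Theta'\subseteq\Theta$ of $\theta^*$ such that $(z_i,z_{i+1})\in O$ and $\theta\in\Theta'$ imply $(\bar s_i(\theta),\bar s_{i+1}(\theta))=(s,s')$. By property 3, the limit of (5) is positive.

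The endpoint pairs in the support of $f$ are therefore exactly the edges of $D$. By Step 2, this support is connected.

*Step 5: the certificate.* Replace each type $\tau$ by the walk $W_\tau$. This turns $f$ into a circulation $f^*$ on $G_k$, whose weight lies in $\mathcal K$ by (4). Its support is connected, hence strongly connected. The support contains ticks, and it is reachable by Lemma 2.

Let $W_0$ be a closed walk inside the support that uses every edge of it. Joining the edges by shortest paths gives the length bound of Definition 2. Multiply $f^*$ by a constant so that it dominates the edge multiplicities of $W_0$. The difference is a circulation, and hence a non-negative combination of simple cycles in the support. By Carathéodory's theorem for cones, its weight is a non-negative combination of the weights of at most $|X|$ of these cycles. This gives (3). ∎

### 3.3 Complexity and Optimal Schedules

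**Theorem 2.** Schedulability at some scale is PSPACE-complete for clocked CMS with at most one reserve.

*Proof.* For membership, we look for a certificate. Vertices of $G_k$ have polynomial size, and the walks in a certificate have at most exponential length. Guess $k$, $d$, and a starting vertex for each $W_i$. Check that the starting vertex of $W_0$ is reachable. Then guess the walks edge by edge. Check that they are closed and respect the length bounds, and that $W_0$ contains a tick and visits all the starting vertices. Simplicity need not be checked, since the proof of (c) ⇒ (a) does not use it.

For each walk $W_i$, record the sum $A_{i0}$ of its updates and, for each copy $j$, the sum $A_{ij}$ of the rate vectors at the ticks of that copy. These integer vectors have polynomial size, and
$$w_\lambda(W_i)=A_{i0}+\sum_j\lambda_jA_{ij}.$$
The existence of suitable $\lambda$ and $\alpha$ is now a sentence of polynomial size in the existential theory of the reals. This theory is in PSPACE [7], and nondeterminism is removed by Savitch's theorem.

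For hardness, we use that reachability of a mode in timed automata with non-strict constraints is PSPACE-hard [1, 8]. Add a bounded variable with rate $1$ in every mode. Add a transition from the target to a new mode that has rate $0$ and a trivial invariant. A bounded schedule exists exactly when the target is reachable. ∎

The reserve can be used to optimize a cost. A *cost* is an additional variable with integer rates and non-negative integer updates, on which no bound is imposed. The *average cost* of a schedule is $\liminf_t\mathrm{cost}(t)/t$.

**Corollary 1.** Consider a clocked CMS with a cost and no reserves. For rational $\gamma$, it is decidable in PSPACE whether some bounded schedule has average cost at most $\gamma$. If a bounded schedule exists, the infimum of the average costs of bounded schedules is a computable algebraic number.

*Proof.* For real $\gamma$, add the reserve $e(t)=\gamma t-\mathrm{cost}(t)$. A bounded schedule has average cost at most $\gamma$ exactly when it satisfies Theorem 1(b). The first claim follows from Theorem 2 after clearing denominators. For the second, there are finitely many choices of walks in a certificate, and (3) is polynomial in $\lambda,\alpha,\gamma$. So the set of achievable $\gamma$ is effectively semialgebraic over $\mathbb Q$. It is bounded below by the least cost rate. ∎

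## 4 Undecidable Variants

We show that Theorem 2 extends neither to a second reserve nor to estimating the scale. Both reductions pass through an intermediate model.

### 4.1 Programs with Decreasing Registers

A *program* has $n$ registers, finitely many variables (each bounded or a reserve), and a finite directed multigraph with an initial node. Each edge is called an *action*. An action has a set of *free* registers and, for each variable, an *effect*, which is an integer polynomial in the registers.

An *execution* is an infinite path from the initial node together with register vectors
$$(1,\dots,1)=\xi^0\ge\xi^1\ge\xi^2\ge\dots\ge0.$$
The vector $\xi^i$ may differ from $\xi^{i-1}$ only in the free registers of the $i$-th action. That action adds its effects, evaluated at $\xi^i$, to the variables, which start at zero. Safety is defined as for runs.

**Lemma 4.** From a program with affine effects one can construct a clocked CMS with $n+1$ clocks, the same variables, and no updates, such that:

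- every $U$-safe schedule yields a $U$-safe execution;
- every $U$-safe execution yields a $(U+R)$-safe schedule, where $R$ bounds the sum of the absolute values of the coefficients of each effect.

*Proof.* The clocks are $t,c_1,\dots,c_n$, and every mode has the invariant $t\le1$. For each action $a$ and each $J\subseteq\{1,\dots,n\}$ there is a mode $(a,J)$. If the vector of effects of $a$ is $\beta+\sum_j\gamma_j\xi_j$, the rate in $(a,J)$ is $\beta+\sum_{j\in J}\gamma_j$. The transitions are as follows.

- For $j\notin J$, a transition from $(a,J)$ to $(a,J\cup\{j\})$ resets $c_j$. Its guard is $c_j\ge1$ if register $j$ is free in $a$, and $c_j=1$ otherwise.
- If $a'$ can follow $a$, a transition from $(a,\{1,\dots,n\})$ to $(a',\emptyset)$ has guard $t=1$ and resets $t$.
- The initial mode has rate zero. When $t=1$, it resets $t$ and enters $(a,\emptyset)$ for an action $a$ leaving the initial node.

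Each action takes one time unit. Suppose that it begins with $c_j=\xi_j$, as the first action does. If $c_j$ is reset at time $1-\xi'_j$ of this unit, it ends with the value $\xi'_j\ge0$. The guard says exactly that $\xi'_j\le\xi_j$ for a free register, and $\xi'_j=\xi_j$ otherwise. The time spent with $j\in J$ is $\xi'_j$, so the variables change by $\beta+\sum_j\gamma_j\xi'_j$. Within the unit, each variable moves by at most $R$. ∎

When the scale is free, bounded variables can also multiply.

**Lemma 5.** From any program one can construct a program with affine effects, the same registers and the same reserves, such that one has an execution that is safe at some scale if and only if the other does. The number of new variables is bounded in terms of the degree and the numbers of registers and variables.

*Proof.* Choose a variable $x$ and a monomial of degree at least two that occurs in its effects. Let $\xi_j$ divide this monomial. Write the effect of each action $a$ on $x$ as $P_a+\xi_jQ_a$, where $\xi_jQ_a$ is the term with the chosen monomial.

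Add a bounded variable $y$. Replace $a$ by parallel actions $(a,h)$, one for each integer $h$ with $|h|\le1+\max_{[0,1]^n}|Q_a|$. The action $(a,h)$ has effect $Q_a-h$ on $y$ and effect $P_a+h\xi_j$ on $x$. In all other respects it agrees with $a$.

Take an execution of the new program, and let $y_i$ be the value of $y$ after $i$ actions. Forgetting the integers $h$ gives an execution of the old program. After $N$ actions, the old and new values of $x$ differ by
$$\sum_{i=1}^N\xi^i_j\,(y_i-y_{i-1})=\xi^N_j\,y_N+\sum_{i=1}^{N-1}(\xi^i_j-\xi^{i+1}_j)\,y_i.$$
The register is non-increasing and lies in $[0,1]$, so this has absolute value at most $\sup_i|y_i|$. Hence a safe new execution gives a safe old one, at a larger scale. Conversely, along an old execution we can choose each $h$ to keep $y$ in $[0,1)$, and the same estimate applies.

The step removes one non-linear monomial from $x$ and gives $y$ a single monomial of smaller degree, besides constants. Repeating it proves the lemma. ∎

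### 4.2 Two Reserves

**Theorem 3.** Schedulability at some scale is undecidable for clocked CMS with two reserves. This holds with 11 clocks, a fixed number of bounded variables, and no updates.

The obstacle is that the scheduler chooses $U$, so no fixed penalty deters it from cheating. We therefore use the reserves to hold *tokens*, which must be sold to pay for running the system. Their price falls as the simulation proceeds, and simulation steps multiply them. Cheating then costs a factor, which no initial credit can make up for.

**The source problem.** A *counter system* has four integer counters $c_1,\dots,c_4$ and finitely many rules. A rule has a set of tests $c_j=n$, with $n\in\mathbb N$, and adds a fixed vector to the counters. A distinguished rule $r_0$ tests all four counters for zero. A *lap* is a finite sequence of rules that begins with $r_0$ and that, applied to the zero vector, passes all its tests and ends in the zero vector. The existence of a lap is undecidable (Lemma 7 in the appendix).

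For each rule $r$, choose integers $\delta_0(r),\dots,\delta_4(r)\ge1$ such that $r$ adds $\delta_j(r)-\delta_0(r)$ to $c_j$.

**The program.** There are ten registers $a_0,\dots,a_4,b_0,\dots,b_4$, all free in every action. The intended encoding is $a_j=2^{-c_j}a_0$. Define
$$p=a_0a_1a_2a_3a_4,\qquad\pi=p^4,\qquad D_{\rm copy}=\sum_{j=0}^4(a_j-b_j)^2,$$
$$D_r=\sum_{j=0}^4\big(2^{\delta_j(r)}b_j-a_j\big)^2+\sum_{\text{tests }c_j=n\text{ of }r}(2^na_j-a_0)^2.$$
Let $g_r=16^{\delta_0(r)+\dots+\delta_4(r)}$ for $r\ne r_0$, and let $g_{r_0}$ be twice the corresponding power of $16$.

The program has nodes $q_x$ (initial) and $q_y$. Its reserves $x,y$ hold tokens. Its bounded variables $z,d$ hold cash and accumulated defects. The actions and their effects are:

| Action | Edge | $x$ | $y$ | $z$ | $d$ |
|---|---|---|---|---|---|
| sell | $q_x\to q_x$ | $-1$ | $0$ | $\pi$ | $0$ |
| fire $r$ | $q_x\to q_x$ | $-1$ | $g_r$ | $0$ | $D_r$ |
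| leave | $q_x\to q_y$ | $0$ | $0$ | $0$ | $0$ |
| copy | $q_y\to q_y$ | $1$ | $-1$ | $0$ | $D_{\rm copy}$ |
| return | $q_y\to q_x$ | $0$ | $0$ | $-1$ | $0$ |

We first bound what one token can earn. Put $\varepsilon=1/200$. A register vector *fits* $r$ if $\pi>0$ and $D_r\le\varepsilon^2\pi$ there. Fitting *copy* is defined in the same way. At a fitting vector, each linear form that is squared in the relevant defect has absolute value at most $\varepsilon p^2$, and
$$\varepsilon p^2\le\varepsilon p\,a_j\qquad\text{for every }j.\tag{6}$$

A *history below $\xi$* consists of rules $r_1,\dots,r_N$, where $N\ge0$, and register vectors
$$\xi\ge\mu^1\ge\nu^1\ge\dots\ge\mu^N\ge\nu^N$$
such that $\mu^i$ fits $r_i$ and $\nu^i$ fits copy. Its *yield* is $g_{r_1}\cdots g_{r_N}\,\pi(\nu^N)$, or $\pi(\xi)$ if $N=0$. Let $V(\xi)$ be the supremum of these yields.

**Lemma 6.** If there is no lap, then $V(\xi)\le4\pi(\xi)$ for all $\xi$.

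*Proof.* Take a history with $N\ge1$. For $i\le N$ let $a^i$ be the $a$-part of $\mu^i$, and let $a^{N+1}$ be the $a$-part of $\nu^N$. Put $p_i=\prod_ja^i_j$ and $h^i_j=-\log_2a^i_j$. Applying (6) at $\nu^i$ and $\mu^i$, and using that registers never increase, we get
$$a^{i+1}_j\ \le\ a_j(\nu^i)\ \le\ \frac{b_j(\mu^i)}{1-\varepsilon p_i}\ \le\ \frac{1+\varepsilon p_i}{1-\varepsilon p_i}\;2^{-\delta_j(r_i)}a^i_j.$$
Let $\sigma_i=\log_2\frac{1+\varepsilon p_i}{1-\varepsilon p_i}$, so that $\sigma_i\le5\varepsilon p_i$. Then
$$h^{i+1}_j=h^i_j+\delta_j(r_i)-\sigma_i+\ell_{ij}\tag{7}$$
for certain *losses* $\ell_{ij}\ge0$. Every $\delta_j$ is at least $1$, so $p_{i+1}\le p_i/2$. Hence $\sum_i\sigma_i\le10\varepsilon=1/20$.

Let $T$ be the number of positions at which the history uses the distinguished rule $r_0$. Summing (7) gives
$$\log_2\frac{\text{yield}}{\pi(\mu^1)}=T+20\sum_i\sigma_i-4\sum_{i,j}\ell_{ij}\ \le\ T+1-4\sum_{i,j}\ell_{ij}.\tag{8}$$

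If the rule at position $i$ has a test $c_j=n$, then (6) gives $|2^na^i_j-a^i_0|\le\varepsilon a^i_0$. Therefore
$$|h^i_j-h^i_0-n|\le\tfrac14.\tag{9}$$

Let $i<i'$ be consecutive positions that use $r_0$. Apply $r_i,\dots,r_{i'-1}$ to the zero vector, ignoring tests. This sequence is not a lap. So at some position $l$ with $i<l\le i'$, the rule has a test $c_j=n$ while the computed value $c$ of that counter differs from $n$. By (7),
$$(h^l_j-h^l_0)-(h^i_j-h^i_0)=c+\sum_{i\le s<l}(\ell_{sj}-\ell_{s0}).$$
By (9) at positions $i$ and $l$, the left side is within $1/2$ of $n$. Since $|c-n|\ge1$, the losses at positions $i,\dots,i'-1$ add up to at least $1/2$.

The right side of (8) is thus at most $T+1-2\max(T-1,0)\le2$. Finally, $\pi(\mu^1)\le\pi(\xi)$. ∎

*Proof of Theorem 3.* By Lemmas 4 and 5, it suffices to show that the program has an execution that is safe at some scale if and only if there is a lap. The program has ten registers, four variables and degree $20$, which gives the stated numbers of clocks and variables.

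**Suppose that there is a lap**, of length $\Lambda$. We repeat it forever. Between rules we maintain that $y=z=d=0$, that $b=a$, that every $a_j$ is a power of $1/2$, and that $a_j=2^{-c_j}a_0$ for $j\ge1$. Call the integer $x+\Lambda+1$ the *stock*, and call its product with $\pi$ the *wealth*. A rule $r$ is simulated as follows.

1. Sell $1/\pi$ times, so that $z=1$.
2. Lower each $b_j$ to $2^{-\delta_j(r)}a_j$, and fire $r$ until the stock is zero.
3. Leave, lower $a$ to $b$, copy until $y=0$, and return.

All defects incurred are zero. If the wealth was $W\ge1$, these steps are possible. They turn the wealth into $W-1$, or into $2(W-1)$ if $r=r_0$.

Initially the wealth is $\Lambda+1$. If a lap begins with wealth at least $\Lambda+1$, its first rule leaves at least $2\Lambda$. Each of the other $\Lambda-1$ rules removes at most $1$. So every rule begins with wealth at least $\Lambda+1$, and the execution is $(\Lambda+1)$-safe.

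**Suppose that there is no lap**, and that some execution is $U$-safe. Every loop at $q_x$ decreases $x$ by $1$, and the loop at $q_y$ decreases $y$ by $1$. So the execution uses *return* infinitely often. As $z\ge-U$, the total revenue from *sell* must be infinite. We show that it is finite.

Let $V'(\xi)$ be the supremum of $V(\nu)$ over all $\nu\le\xi$ that fit copy, or $0$ if there is no such $\nu$. The definitions and Lemma 6 give the following facts.

- $V$ and $V'$ are monotone, $\pi\le V$, and $0\le V'\le V\le4\pi$.
- If $\xi$ fits copy, then $V'(\xi)=V(\xi)$.
- If $\xi$ fits $r$, then $g_rV'(\xi)\le V(\xi)$. Indeed, a history below such a $\nu$ can be prefixed with the rule $r$ and the vectors $\xi,\nu$.

With $\xi$ the current register vector, consider
$$\Phi=(x+U)\,V(\xi)+(y+U)\,V'(\xi)+\text{revenue so far}.$$
Initially $\Phi\le8U$. The factors $x+U$ and $y+U$ are non-negative, so lowering registers does not increase $\Phi$. By the facts above, neither do *sell*, *leave* and *return*, nor *fire* and *copy* at a fitting vector.

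Let $g=\max_rg_r$. A *fire* or *copy* action at a vector that does not fit increases $\Phi$ by at most $4g\pi$. This is at most $4g\varepsilon^{-2}$ times the amount that the action adds to $d$. The variable $d$ never decreases and never exceeds $U$. Hence at all times
$$\text{revenue}\ \le\ \Phi\ \le\ 8U+4g\varepsilon^{-2}U,$$
a contradiction. ∎

**Corollary 2.** Given a timed automaton with several energy variables, it is undecidable whether there is an initial credit from which some infinite run keeps all energies non-negative. This holds with non-strict constraints, 11 clocks, a fixed number of energies, and no discrete weights.

*Proof.* In the systems of Theorem 3, replace each bounded variable $x$ by two reserves, equal to $x$ and $-x$. In the construction of Lemma 4, a run has infinitely many transitions exactly when its time diverges. So the result does not depend on whether Zeno runs are admitted. ∎

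### 4.3 Estimating the Scale

**Theorem 4.** For every integer $K\ge20$, no algorithm distinguishes clocked CMS that have a $20$-safe schedule from those that have no $K$-safe schedule. This holds with 9 clocks, two bounded variables, no reserves and no updates. Consequently, the infimum of the scales that admit a safe schedule cannot be approximated within any constant factor, even when it is known to be finite.

*Proof.* Given a two-counter machine, we build an affine program with bounded variables $\tau,d$ and eight registers $a_0,a_1,a_2,b_0,b_1,b_2,p,p'$. The encoding is again $a_j=2^{-c_j}a_0$. Here $p$ and $p'$ are registers, and they set the precision of the tests.

**Checks.** Let $\varphi$ be an integer linear form in the registers, whose coefficients have absolute values summing to at most $9$. Let $\rho\in\{p,p'\}$. The gadget $\mathrm{check}(\varphi,\rho)$ is a chain of $202K$ nodes in which no register is free. At each node there is a loop for each $h\in\{0,\dots,9\}$, which adds $\rho$ to $\tau$ and $\varphi-h$ to $d$. The action that leaves a node subtracts $1$ from $\tau$.

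If $\varphi\ge0$ and $1/\rho$ is an integer, the gadget can be passed with both variables in $[0,1]$, starting and ending with $\tau=0$ and $d\in[0,1)$. To do so, take $1/\rho$ loops at each node, with $h=\lfloor d+\varphi\rfloor$.

Conversely, suppose that $\rho>0$. A $K$-safe execution cannot stay in the gadget forever, since $\tau$ would diverge. Suppose that it passes with $N$ loops. Each variable changes by at least $-2K$, so $N\rho\ge200K$ and $N\varphi\ge-2K$. Therefore
$$\varphi\ge-\rho/100.\tag{10}$$
We write $\mathrm{equal}(\varphi,\rho)$ for $\mathrm{check}(\varphi,\rho)$ followed by $\mathrm{check}(-\varphi,\rho)$.

**Arithmetic.** To *lower* a register is to take one action, with zero effect, in which only that register is free. We use two macros.

- $\mathrm{halve}(j)$: lower $b_j$; $\mathrm{equal}(2b_j-a_j,p)$; lower $a_j$; $\mathrm{equal}(a_j-b_j,p)$.
- $\mathrm{refine}$: lower $p'$; $\mathrm{equal}(8p'-p,p)$; lower $p$; $\mathrm{equal}(p-p',p')$.

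Suppose that $p>0$ and that the execution is $K$-safe. By (10), $\mathrm{halve}(j)$ replaces $a_j$ by a value within $p/50$ of $a_j/2$. In $\mathrm{refine}$, the first test forces $p'>0$, so (10) applies to the second test as well. The new value of $p$ is then positive and at most a quarter of the old one.

**Instructions.** An increment of $c_1$ is $\mathrm{halve}(1)$. The zero branch of a test of $c_1$ is $\mathrm{check}(a_1-a_0,p)$. The decrementing branch is $\mathrm{check}(a_0-2a_1,p)$, followed by $\mathrm{halve}(0)$ and $\mathrm{halve}(2)$. The counter $c_2$ is symmetric. Every instruction ends with $\mathrm{refine}$. The halting node has no outgoing action.

If the machine does not halt, its exact simulation is a $1$-safe execution. Lemma 4, with $R=18$, gives a $20$-safe schedule.

Conversely, a $K$-safe schedule gives a $K$-safe execution. After $n$ instructions we have $0<p\le4^{-n}$, and each $a_j$ has been halved some number $n_j\le n$ of times. Adding up the errors gives
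$$|2^{n_j}a_j-1|\le\sum_{i\ge0}\frac{2^{i+1}4^{-i}}{50}=0.08.$$
As long as all branches have been correct, $c_j=n_j-n_0\ge0$. In a wrong zero branch, the checked form would be at most $(0.54-0.92)2^{-n_0}$. In a wrong decrementing branch, it would be at most $(1.08-1.84)2^{-n_0}$. Both contradict (10), because $p\le2^{-n_0}$. So the execution simulates infinitely many instructions correctly, and the machine does not halt.

For the last claim, suppose that finite infima could be approximated within a constant factor. Choose $K$ large enough compared with that factor. Deciding finiteness by Theorem 2 and then approximating would separate the two cases. ∎

## 5 Conclusion

For multi-mode systems with updates and non-strict clock constraints, schedulability at some scale is PSPACE-complete with at most one reserve and undecidable with two. Without reserves, one can decide whether some finite capacity suffices and compute the optimal average cost, but one cannot approximate the capacity that is needed.

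The limit taken in Lemma 3 discards events of frequency zero and may reach the boundary of a guard. For this reason our decision procedure does not cover strict clock constraints, Büchi or LTL requirements, or updates that increase the reserve. We leave these cases open, together with the least numbers of clocks for which Theorems 3 and 4 hold.

## Appendix: Two-Counter Machines

A two-counter machine has counters $c_1,c_2\in\mathbb N$, initially zero, and a finite list of instructions. An instruction is one of the following:

- increment a counter and jump;
- jump to one place if a counter is zero, and otherwise decrement it and jump to another;
- halt.

Whether such a machine halts is undecidable [15].

**Lemma 7.** It is undecidable whether a counter system has a lap.

*Proof.* We simulate a two-counter machine on $c_1,c_2$. The counter $c_3$ is scratch space, and $c_4$ holds a control label. The rule $r_0$ changes $c_4$ from $0$ to the label of the first instruction. Every other rule tests $c_4$ for a positive label, so it can set the next label by adding a constant. Increments, decrements and zero branches are single rules.

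Before a decrement of $c_1$, we verify that $c_1>0$ using auxiliary labels. Move one unit from $c_1$ to $c_3$ one or more times, and test $c_1=0$. Then move units back any number of times, and test $c_3=0$. Starting from $c_3=0$, this can be completed exactly when $c_1>0$, and it then restores both counters. The counter $c_2$ is treated in the same way.

At the halting label, rules may decrement $c_1$ and $c_2$ freely. A final rule tests both for zero and sets $c_4$ to $0$. No other rule does so. Hence a lap exists if and only if the machine halts. ∎
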